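\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\PAR}{\mathsf{PAR}}
\newcommand{\Mil}{\mathsf{Mil}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\PEQ}{\mathsf{P}^{\mathsf{EQ}}}

\begin{document}

\title{Hereditary Approximate Privacy of Boolean Functions:\\ The Millionaires Problem Is Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parties who make a joint decision from sensitive data usually learn more about each other than the decision itself. Feigenbaum, Jaggard, and Schapira measure the excess by a \emph{privacy-approximation ratio} (PAR). They show that the millionaires problem on uniform $k$-bit inputs has average-case subjective PAR at most $\frac{k}{2}+1$. We ask which other two-party Boolean functions can be computed deterministically with a small PAR. Because padding can make any function look private, we study the \emph{hereditary} PAR: the largest average-case subjective PAR, under the uniform distribution, of a submatrix of the function.

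We show that the millionaires problem accounts for all such functions. A Boolean function with hereditary PAR $\alpha$ can be computed exactly with $O(\log 2\alpha)$ adaptive calls to the millionaires problem. Conversely, $q$ calls on $k$-bit inputs yield hereditary PAR at most $(k+2)^q$. Hence the Boolean functions with hereditary PAR $2^{\mathrm{polylog}\,k}$ are exactly those in the communication class $\PEQ$. We also show that a Boolean function with deterministic communication complexity $D$ has hereditary PAR $\Omega(D/\log D)$. Finally, we show that the optimal average-case subjective PAR of the millionaires problem on uniform inputs is $(\kappa+o(1))k$, for an explicit constant $\kappa\approx 0.42$; thus bisection is not optimal.
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

Many decisions in electronic commerce are yes-or-no questions about data held by two parties: whether a buyer will pay a seller's price, whether a project's benefits cover its cost, whether two records match. Each party would like the other to learn the answer and little else. If they use neither a trusted intermediary nor cryptographic assumptions, they can rarely achieve this perfectly. Chor and Kushilevitz~\cite{CK91} proved that the only Boolean functions with perfectly private two-party protocols are those of the form $g(x)\oplus h(y)$.

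Feigenbaum, Jaggard, and Schapira~\cite{FJS} proposed measuring how far a protocol falls short. Their \emph{subjective privacy-approximation ratio} (PAR) compares two numbers: how many inputs a party would consider possible for the other party if told only the answer, and how many remain possible after the protocol has run. For Yao's millionaires problem~\cite{Yao82} on uniformly random $k$-bit values, they found that a bisection protocol keeps the average of this ratio down to $\frac k2+1$, although the ratio can in general be exponential in $k$.

This suggests looking for an approximate counterpart of the Chor--Kushilevitz theorem. Which Boolean functions have a small average-case subjective PAR? One can build examples by combining a few instances of the millionaires problem. We ask whether there are any others. We show that, if privacy is required to survive restrictions of the input space, there are none.

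\subsection{Our Approach}

Suppose that two millionaires with $3$-bit fortunes announce their bits in turn, most significant first, and stop at the first disagreement. If party $1$ holds $101$, then she knows in advance that she will see one of four transcripts: The disagreement comes at the first bit, at the second, at the third, or never. Party $2$ has his own list of four. The two lists have exactly one transcript in common, and it is the one that will occur.

A small PAR means, roughly, that such lists are short. Our main observation is that, for \emph{any} protocol, the common transcript can be found by binary search. Each party sorts its list and takes the median. The parties compare their medians in two different orders on transcripts. The results tell them who speaks at the point where the two medians diverge. That party's median is correct at this point, and so the other party can discard half of a list. Each comparison is an instance of the millionaires problem.

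Three obstacles separate this observation from a characterization. The PAR gives little weight to transcripts that end in an unlikely answer, so only part of each list is short. The PAR is an average, so some inputs have long lists. Finally, the covering argument that handles those inputs has a cost that depends on the length of the inputs. We remove this dependence by proving that a function that is private on every submatrix has few distinct rows and columns.

\subsection{Our Findings}

All of our results concern deterministic two-party protocols for total Boolean functions. Logarithms are to base $2$. Let $\alpha(f)$ be the average-case subjective PAR of $f$ under the uniform distribution, and let the \emph{hereditary PAR} $\alpha^*(f)$ be the maximum of $\alpha$ over all submatrices of $f$. Let $\Mil(f)$ be the number of adaptive calls to the millionaires problem needed to compute $f$ on every input. Let $n(f)$ be the length of the inputs once duplicate rows and columns have been removed. Our main result (Thm.~\ref{thm:main}) is that
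\[
\Omega\bigl(\Mil(f)+\log n(f)\bigr)\ \le\ \log\bigl(2\alpha^*(f)\bigr)\ \le\ 1+\Mil(f)\cdot\log\bigl(n(f)+2\bigr).
\]
The lower bound is the new direction. Both bounds are attained up to constant factors. It follows that a family of Boolean functions on $k$-bit inputs has hereditary PAR $2^{\mathrm{polylog}\,k}$ if and only if it reduces to $\mathrm{polylog}\,k$ instances of the millionaires problem. This is the sense in which that problem is complete. The same families form the class $\PEQ$ of problems that have efficient protocols with an equality oracle, and so we obtain a description of this class that mentions no oracle.

Along the way, we prove that $\alpha^*(f)=\Omega(D(f)/\log D(f))$, where $D(f)$ is the deterministic communication complexity. Thus no Boolean function that requires $\Omega(k)$ bits of communication has a hereditary PAR that beats the linear PAR of the millionaires problem by more than a logarithmic factor.

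We then determine the PAR of the complete problem asymptotically. Feigenbaum \emph{et al.}\ asked for lower bounds on it. We show that, under the uniform distribution, it is $(\kappa+o(1))k$ for a constant $\kappa<\frac12$ given by an integral. The optimum is approached by splitting intervals unevenly, in a proportion that depends on how rich the millionaires are.

\subsection{Related Work: Privacy, Oracles, and Compression}

\subsubsection{Privacy-Approximation Ratios}

Perfectly private two-party computation was characterized in~\cite{CK91,K92}. Bar-Yehuda \emph{et al.}~\cite{BCKO} introduced several measures of additional information, including ones tied to the number of rectangles that meet a row or column. After~\cite{FJS}, Comi \emph{et al.}~\cite{CDSS} bounded the PAR of functions whose regions are geometric rectangles. Ada \emph{et al.}~\cite{ACC} proved tradeoffs between PAR and communication for Vickrey auctions. They and Kerenidis \emph{et al.}~\cite{KLX} also derived PAR lower bounds from information cost. Grossman \emph{et al.}~\cite{GGNS} characterize the opposite extreme, in which every accepting execution nearly reveals an input. We know of no earlier characterization of the Boolean functions with small subjective PAR.

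\subsubsection{Communication with Oracles}

The closest earlier result is due to Chattopadhyay, Lovett, and Vinyals~\cite{CLV}. In order to prove lower bounds against $\PEQ$, they show that a protocol with few comparison queries yields a monochromatic tiling of small total perimeter. Perimeter is an unweighted form of subjective PAR, and the easy direction of our theorem (Lemma~\ref{lem:bisect}) is essentially their argument, or the bisection protocol of~\cite{FJS} applied repeatedly. Our theorem supplies a converse for tilings that are induced by protocols on all submatrices. Other lower bounds for equality oracles use matrix norms~\cite{HHH,GHR}, as does one of our tightness examples.

\subsubsection{Compression and Condensation}

Having each party guess a transcript, and then correcting the party that is wrong at the first disagreement, is a standard idea in protocol compression~\cite{BBCR,BBK,BMY}. Our search is closest to that of Bauer, Moran, and Yehudayoff~\cite{BMY}. Those simulations are randomized and may err. Ours is deterministic and exact, and it never locates the disagreement, which is why a step costs only a constant number of comparisons. Protocols for parts of a matrix are assembled into a protocol for the whole in work on hardness condensation~\cite{Hru,Mac}, and our covering step is of the same kind.

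\subsection{Paper Outline}

Section~\ref{sec:model} gives the definitions. Section~\ref{sec:complete} states the main theorem and proves it up to an additive term in $\log n(f)$. Section~\ref{sec:cc} removes that term and proves the bound in terms of $D(f)$. Section~\ref{sec:examples} gives the tightness examples and the PAR of the millionaires problem. Section~\ref{sec:discussion} lists open questions.

\section{Subjective Privacy and Comparison Protocols}\label{sec:model}

\subsection{Protocols and PARs}

Let $f:X\times Y\to\{0,1\}$, where $X$ and $Y$ are finite and nonempty. Party $1$ holds a row $x\in X$, and party $2$ holds a column $y\in Y$. A \emph{line} is a row or a column.

A \emph{protocol} for $f$ is a binary tree whose nodes carry nonempty rectangles, with $X\times Y$ at the root. Each internal node is owned by one party. Its children partition its rows if the owner is party $1$ and its columns if the owner is party $2$. The rectangle at each leaf must be monochromatic. We call it a \emph{tile}, or a \emph{$z$-tile} if $f$ equals $z$ on it. The least depth of a protocol for $f$ is $D(f)$.

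For a line $u$ and $z\in\{0,1\}$, let $\rho(u,z)$ be the fraction of the entries of $u$ that equal $z$. Let $\ell_P(u,z)$ be the number of $z$-tiles of the protocol $P$ that meet $u$.

\begin{definition}[Average-case subjective PAR~\cite{FJS}]
For an input $(x,y)$, divide the number of entries of row $x$ that equal $f(x,y)$ by the number of entries of row $x$ that lie in the same tile of $P$ as $(x,y)$. Let $\PAR_1(P)$ be the mean of this ratio for uniform $(x,y)$. Define $\PAR_2(P)$ in the same way from columns. Then
\[
\alpha(f)=\min_P\ \max\{\PAR_1(P),\PAR_2(P)\}.
\]
\end{definition}

Grouping the entries of each line by tile gives
\begin{equation}\label{eq:par}
\PAR_1(P)=\frac1{|X|}\sum_{x\in X}\ \sum_{z\in\{0,1\}}\rho(x,z)\,\ell_P(x,z),
\end{equation}
and likewise for $\PAR_2(P)$. In particular, both ratios are at least $1$, and both are at most $d$ if every line meets at most $d$ tiles.

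\begin{definition}[Hereditary PAR]
The \emph{hereditary PAR} $\alpha^*(f)$ is the maximum of $\alpha(f|_{A\times B})$ over all nonempty $A\subseteq X$ and $B\subseteq Y$.
\end{definition}

Thus $\alpha^*(f)$ is small if good privacy remains achievable whatever is publicly known about the set in which each input lies. The protocol may depend on these sets. Perfect privacy passes to submatrices automatically, but approximate privacy does not.

\begin{rem}[Padding]\label{rem:pad}
Every $f$ on $k$-bit inputs is a submatrix of some $f'$ on $2k$-bit inputs with $\alpha(f')\le3$. Let $f'$ be $0$ outside the original rows and columns. Party $1$ and then party $2$ say whether their inputs are original, stopping at the first ``no.'' If both are, party $1$ reveals her input and party $2$ announces the answer. Each row meets at most $3$ tiles. A $2^{-k}$ fraction of the columns meet $2^k+1$ tiles, and the others meet $2$.
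\end{rem}

\begin{definition}[Essential length]
The \emph{essential length} $n(f)$ is the least integer $n\ge1$ such that $f$ has at most $2^n$ distinct rows and at most $2^n$ distinct columns.
\end{definition}

For $k$-bit inputs, $n(f)\le k$.

\subsection{Reductions to the Millionaires Problem}

\begin{definition}[Comparison protocols]
A \emph{comparison} is a query ``is $g(x)\ge h(y)$?'', where $g$ and $h$ are arbitrary real-valued functions. A \emph{comparison protocol} is a decision tree whose queries are comparisons and whose leaves are labeled with outputs. We write $\Mil(f)$ for the least depth of a comparison protocol that computes $f$ on every input. We define $\Eq(f)$ in the same way from queries ``is $g(x)=h(y)$?''
\end{definition}

Either party can send a bit with one query of either kind. The class $\PEQ$ consists of the families $(f_k)$ on $k$-bit inputs with $\Eq(f_k)\le\mathrm{polylog}\,k$.

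Deleting duplicate lines leaves $\Mil$, $\Eq$, $D$, and $n$ unchanged, and it cannot increase $\alpha^*$. When bounding these four quantities in terms of $\alpha^*$, we may therefore assume that all rows are distinct and all columns are distinct.

\begin{obs}\label{obs:median}
If $\Mil(f|_{A\times B})\le q$, then $A\times B$ contains a monochromatic rectangle $A'\times B'$ with $|A'|\ge2^{-q}|A|$ and $|B'|\ge2^{-q}|B|$.
\end{obs}
\begin{proof}
Let $g_0$ and $h_0$ be medians of the two sides of the first comparison. If $g_0\ge h_0$, keep the rows with $g\ge g_0$ and the columns with $h\le h_0$. Otherwise, keep the rows with $g\le g_0$ and the columns with $h\ge h_0$. At least half of each side remains, and the comparison is now constant. Repeat this down to a leaf.
\end{proof}

\section{Boolean Functions: Completeness of the Millionaires Problem}\label{sec:complete}

\begin{thm}[Characterization of the hereditary PAR]\label{thm:main}
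There is an absolute constant $C$ such that every Boolean function $f$ satisfies
\[
\Mil(f)+\log n(f)\le C\log\bigl(2\alpha^*(f)\bigr)
\qquad\text{and}\qquad
\alpha^*(f)\le\bigl(n(f)+2\bigr)^{\Mil(f)}.
\]
\end{thm}
\begin{proof}
The second inequality is Lemma~\ref{lem:bisect}. The first follows from Thm.~\ref{thm:cover} and the bound on $n(f)$ in Thm.~\ref{thm:cc}, both proved below.
\end{proof}

\subsection{From Comparisons to Privacy}

\begin{lem}[Repeated bisection; cf.~\cite{FJS,CLV}]\label{lem:bisect}
Every Boolean $f$ has a protocol in which each line meets at most $(n(f)+2)^{\Mil(f)}$ tiles. This number is also an upper bound on $\alpha^*(f)$.
\end{lem}
\begin{proof}
Let $n=n(f)$. Each party first replaces its input by a fixed representative of the lines identical to it. The two sides of a comparison then take at most $2^{n+1}$ values in all, and we replace these values by their $(n+1)$-bit ranks. To answer the comparison, the parties exchange the bits of their ranks, most significant first, until they disagree.

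Given one party's input and the earlier messages, this exchange is determined by the position of the first disagreement, if there is one. It therefore has at most $n+2$ possible transcripts. Multiplying over the comparisons proves the first claim. Restricting the protocol to a submatrix cannot increase the number of tiles that meet a line, and so the second claim follows from~(\ref{eq:par}).
\end{proof}

\subsection{From Privacy to Comparisons}

Equation~(\ref{eq:par}) says little about the tiles whose value is rare in a line. The next lemma therefore counts tiles of only one value in each line. That value may vary from line to line.

\begin{lem}[Median search]\label{lem:search}
Let $P$ be a protocol for $f$, let $A\subseteq X$ and $B\subseteq Y$ be nonempty, and let $d\ge1$ be an integer. Suppose that each row $u\in A$ and each column $u\in B$ has a value $z(u)$ with $1\le\ell_P(u,z(u))\le d$. Then $\Mil(f|_{A\times B})\le6\log(2d)$.
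\end{lem}
\begin{proof}
Let $\prec$ be the left-to-right order on the leaves of $P$. Let $\prec'$ be the left-to-right order obtained after exchanging the two children of every node owned by party $2$. These orders agree on two distinct leaves exactly when party $1$ owns the leaves' lowest common ancestor.

Suppose that party $1$ holds a leaf $a$ and party $2$ holds a leaf $b$. The queries $a\succeq b$, $a\preceq b$, and $a\succeq' b$ are comparisons. Their answers show whether $a=b$. If $a\ne b$, they also show which leaf comes first in $\prec$ and who owns the lowest common ancestor $v$.

Fix an input $(x,y)\in A\times B$, and let $t$ be the leaf that contains it. Assume that $a$ meets row $x$ and that $b$ meets column $y$. If $a=b$, then this leaf is $t$. Otherwise, the rectangle of $v$ includes both row $x$ and column $y$, so $t$ lies below $v$. There are two cases.
\begin{itemize}
\item {\bf Case I: Party $1$ owns $v$.} Row $x$ belongs to the child of $v$ that lies above $a$. Hence $t$ is below that child, and $b$ is below the other. In the order $\prec$, the leaf $t$ is strictly on the same side of $b$ as $a$ is.
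\item {\bf Case II: Party $2$ owns $v$.} By symmetry, $t$ is strictly on the same side of $a$ as $b$ is.
\end{itemize}

We now describe the search. Let $m=\lfloor\log d\rfloor+1$. Party $1$ lists the $z(x)$-tiles that meet row $x$, repeats entries to bring the length to $2^m-1\ge d$, and sorts the list by $\prec$. Party $2$ does the same with the $z(y)$-tiles that meet column $y$. In each round, they make the three comparisons on the middle entries $a$ and $b$ of their lists. If $a=b$, they stop. In Case~I, party $2$ deletes his middle entry and the half of his list on the side away from $a$. In Case~II, party $1$ deletes her middle entry and the half of her list on the side away from $b$. They also stop if a list becomes empty.

Each list is determined by its owner's input and the earlier answers, so these queries form a comparison protocol. No deleted entry equals $t$. Thus, if the search stops with $a=b$, then $f(x,y)=z(x)$. If party $1$'s list becomes empty, then $t$ was never on it, and $f(x,y)=1-z(x)$. If party $2$'s list becomes empty, then $f(x,y)=1-z(y)$. The answers show which of these events occurred, and the appropriate party announces $f(x,y)$ with one more comparison.

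A deletion takes a list of length $2^j-1$ to one of length $2^{j-1}-1$, so there are at most $2m-1$ rounds. The number of comparisons is at most $3(2m-1)+1\le6\log(2d)$.
\end{proof}

This already says something about the PAR of~\cite{FJS} with no hereditary assumption. By Remark~\ref{rem:pad}, the exceptional lines in the following statement cannot be avoided.

\begin{thm}[Few comparisons on most lines]\label{thm:most}
Let $f:X\times Y\to\{0,1\}$ and $0<\varepsilon\le\frac12$. There are $A\subseteq X$ and $B\subseteq Y$ with $|A|\ge(1-\varepsilon)|X|$ and $|B|\ge(1-\varepsilon)|Y|$ such that
\[
\Mil(f|_{A\times B})\le6\log\bigl(4\alpha(f)/\varepsilon\bigr).
\]
\end{thm}
\begin{proof}
Let $P$ attain $\alpha(f)$, and let $z(u)$ be a most frequent value in the line $u$. Then $\ell_P(u,z(u))\ge1$. By~(\ref{eq:par}), the mean of $\ell_P(u,z(u))$ over the rows is at most $2\alpha(f)$, and so is its mean over the columns. Keep the lines for which it is at most $d=\lfloor2\alpha(f)/\varepsilon\rfloor$. Markov's inequality gives the bounds on $|A|$ and $|B|$, and Lemma~\ref{lem:search} gives the rest.
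\end{proof}

\begin{thm}[Few comparisons on all inputs]\label{thm:cover}
Every Boolean $f$ satisfies
\[
\Mil(f)\le6\log\alpha^*(f)+8\log\bigl(n(f)+1\bigr)+20.
\]
\end{thm}
\begin{proof}
Let $n=n(f)$, and delete duplicates, so that $|X|,|Y|\le2^n$. Put $\varepsilon=1/(2n+2)$ and $q=6\log(4\alpha^*(f)/\varepsilon)$. Call a submatrix \emph{cheap} if $q$ comparisons suffice for it.

Fix a nonempty set $B$ of columns, and let $X_0=X$. While $X_{i-1}$ is nonempty, apply Thm.~\ref{thm:most} to $X_{i-1}\times B$. This gives a cheap submatrix $A_i\times B_i$, and we set $X_i=X_{i-1}\setminus A_i$. Each step removes at least half of the remaining rows, so there are at most $n+1$ steps. Each $B_i$ omits at most $\varepsilon|B|$ columns of $B$, so $B'=\bigcap_iB_i$ contains at least half of $B$. The sets $A_i$ partition $X$, and every $A_i\times B'$ is cheap.

Do this first with $B=Y$, then with $B=Y\setminus B'$, and so on. We obtain a partition of $Y$ into at most $n+1$ classes. For each class we have a partition of $X$ into at most $n+1$ parts, each of which is cheap together with that class. Party $2$ announces his class, party $1$ announces her part for that class, and they solve the cheap submatrix. The total cost is at most $2\lceil\log(n+1)\rceil+q$, which is within the stated bound.
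\end{proof}

\subsection{Consequences}

\begin{cor}[Approximate privacy and $\PEQ$]\label{cor:peq}
Every Boolean $f$ satisfies
\[
\Eq(f)=O\bigl(\log(2\alpha^*(f))\cdot\log(2n(f))\bigr)=O\bigl(\log^2(2\alpha^*(f))\bigr).
\]
For a family $(f_k)$ of Boolean functions on $k$-bit inputs, the following are equivalent: (i) $\alpha^*(f_k)\le2^{\mathrm{polylog}\,k}$; (ii) $\Mil(f_k)\le\mathrm{polylog}\,k$; (iii) $(f_k)\in\PEQ$.
\end{cor}
\begin{proof}
Two comparisons answer an equality query. Conversely, two $(n+1)$-bit ranks can be compared with $O(\log2n)$ equality queries by binary search for their longest common prefix. Now apply Thm.~\ref{thm:main}.
\end{proof}

Every lower bound for equality oracles is therefore a lower bound on the PAR of some submatrix under the uniform distribution. For instance, G\"o\"os, Harms, and Riazanov~\cite{GHR} give a family with constant public-coin randomized communication complexity and $\Eq(f_k)=\Theta(\sqrt k)$. Its hereditary PAR is $2^{\Omega(\sqrt k/\log k)}$.

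The definition of $\alpha^*$ allows a different protocol for each submatrix. At a quasi-polynomial cost, one protocol serves for all of them.

\begin{cor}[One protocol for all submatrices]\label{cor:one}
Every Boolean $f$ has a protocol in which each line meets at most $2^{O(\log^2(2\alpha^*(f)))}$ tiles.
\end{cor}
\begin{proof}
Substitute the first inequality of Thm.~\ref{thm:main} into Lemma~\ref{lem:bisect}.
\end{proof}

\section{Communication and Essential Length: Bounds on PARs}\label{sec:cc}

In this section, we bound $n(f)$ and $D(f)$ in terms of $\alpha^*(f)$ alone. From the preceding sections, we use only~(\ref{eq:par}), Observation~\ref{obs:median}, and Thm.~\ref{thm:most}. We also use three classical facts.
\begin{itemize}
\item \emph{The skew set-pairs theorem}~\cite{Fra}. Let $S_1,\ldots,S_m$ and $T_1,\ldots,T_m$ be sets of size at most $d$. If $S_i\cap T_i=\emptyset$ for all $i$, and $S_i\cap T_j\ne\emptyset$ whenever $j<i$, then $m\le\binom{2d}{d}$.
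\item \emph{The Sauer--Shelah lemma}~\cite{Sau}. If a set of vectors in $\{0,1\}^r$ shatters no set of more than $V$ coordinates, then it has at most $(r+1)^V$ elements.
\item \emph{Protocol balancing}~\cite{KN97}. If $f$ has a protocol with $L$ leaves, then $D(f)=O(\log L)$.
\end{itemize}
Throughout the section, $\beta=\alpha^*(f)$ and $\delta=\frac12(8\beta)^{-6}$.

\subsection{Rectangles and Triangles}

\begin{lem}[Large monochromatic rectangles]\label{lem:rect}
Every submatrix $A\times B$ of $f$ contains a monochromatic rectangle $A'\times B'$ with $|A'|\ge\delta|A|$ and $|B'|\ge\delta|B|$.
\end{lem}
\begin{proof}
Apply Thm.~\ref{thm:most} with $\varepsilon=\frac12$, and then apply Observation~\ref{obs:median}.
\end{proof}

\begin{definition}[Triangles]
A \emph{$z$-triangle of order $t$} consists of rows $x_1,\ldots,x_t$ and columns $y_1,\ldots,y_t$ such that $f(x_i,y_i)=z$ for all $i$ and $f(x_i,y_j)=1-z$ whenever $j<i$. We write $t_z(A\times B)$ for the largest order of a $z$-triangle in $A\times B$.
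\end{definition}

The rows of a triangle are distinct, and so are its columns. Also, $t_z(A\times B)=0$ exactly when $z$ does not occur in $A\times B$.

\begin{lem}[Triangles are small]\label{lem:tri}
For each $z$, we have $t_z(X\times Y)\le2^{128\beta+3}$.
\end{lem}
\begin{proof}
Consider a $z$-triangle of order $t\ge8$. Take a protocol for its $t\times t$ submatrix for which both PARs are at most $\beta$. Let $S_i$ and $T_i$ be the sets of $(1-z)$-tiles that meet $x_i$ and $y_i$, respectively. A tile in $S_i\cap T_i$ would contain $(x_i,y_i)$, so this intersection is empty. For $j<i$, the tile that contains $(x_i,y_j)$ lies in $S_i\cap T_j$.

Let $I$ be the set of indices with $t/4+1\le i\le3t/4$; then $|I|\ge t/4$. For $i\in I$, the value $1-z$ fills at least a quarter of row $x_i$ and at least a quarter of column $y_i$ in the submatrix. Hence~(\ref{eq:par}) gives
\[
\sum_{i\in I}\bigl(|S_i|+|T_i|\bigr)\le8\beta t\le32\beta|I|.
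\]
At least $|I|/2\ge t/8$ indices therefore satisfy $|S_i|+|T_i|\le64\beta$. The skew set-pairs theorem, applied to these indices, gives $t/8\le4^{64\beta}$.
\end{proof}

\subsection{A Lower Bound for Every Boolean Function}

\begin{thm}[Small hereditary PAR implies short inputs and short protocols]\label{thm:cc}
Every Boolean $f$ with $\alpha^*(f)=\beta$ satisfies
\[
n(f)\le(2\beta)^{O(1)}\qquad\text{and}\qquad D(f)=O(\beta\log2\beta).
\]
In particular, $\alpha^*(f)=\Omega(D(f)/\log D(f))$ whenever $D(f)\ge2$.
\end{thm}
\begin{proof}
Let $n=n(f)$, and delete duplicates. We first build a protocol with few leaves. We follow the scheme of Nisan and Wigderson~\cite{NW}, but we measure progress by triangles, as Lov\'asz and Saks~\cite{LS} do, instead of by rank.

Suppose that the current rectangle $A\times B$ is not monochromatic. Take $A'\times B'$ from Lemma~\ref{lem:rect}, and let $1-z$ be its value. A $z$-triangle in $A\times B'$ followed by a $z$-triangle in $A'\times B$ is again a $z$-triangle, because the new entries below the diagonal lie in $A'\times B'$. Hence
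\[
t_z(A\times B')+t_z(A'\times B)\le t_z(A\times B).
\]
If $t_z(A'\times B)\le\frac12t_z(A\times B)$, party $1$ says whether $x\in A'$. Otherwise $t_z(A\times B')\le\frac12t_z(A\times B)$, and party $2$ says whether $y\in B'$. Because $t_z(A\times B)\ge1$, the set asked about is a proper subset of its side.

A ``yes'' at least halves the product $t_0t_1$, and no answer increases it. This product is at least $1$ until the protocol stops. By Lemma~\ref{lem:tri}, a path therefore has at most $G=256\beta+7$ answers ``yes.'' A ``no'' multiplies the area of the rectangle by at most $1-\delta$. The initial area is at most $4^n$, so a path has at most $2n/\delta$ answers ``no.'' A leaf is determined by the positions of the answers ``yes'' on its path. Thus the number $L$ of leaves satisfies
\begin{equation}\label{eq:leaves}
\log L\le G\log(G+2n/\delta+1)=O\bigl(\beta\log(2\beta n)\bigr).
\end{equation}

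Next we count the rows. Suppose that they shatter a set of $v\ge1$ columns. Choose one row for each of the $2^v$ patterns. In the resulting submatrix, a monochromatic rectangle with $b$ columns has at most $2^{v-b}$ rows. Lemma~\ref{lem:rect} therefore gives $\delta\le2^{-\delta v}$, that is,
\[
v\le V:=\delta^{-1}\log(1/\delta).
\]
The real rank $r$ of the matrix of $f$ is at most $L$. Distinct rows remain distinct on $r$ columns that span the column space. By the Sauer--Shelah lemma, there are at most $(L+1)^V$ rows. The same argument bounds the number of columns. With~(\ref{eq:leaves}), this yields
\[
n\le V\log(L+1)+1\le(2\beta)^{O(1)}\log(2n).
\]
Because $\log(2n)\le2\sqrt n$, we get $n\le(2\beta)^{O(1)}$. Substituting this into~(\ref{eq:leaves}) gives $\log L=O(\beta\log2\beta)$, and balancing gives the bound on $D(f)$.
\end{proof}

\section{The Millionaires Problem and Its Parities: Bounds on PARs}\label{sec:examples}

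\subsection{Problem Specifications}

\begin{definition}[$\MP_k$, the millionaires problem]
\mbox{}\\
\underline{Input:} $x,y\in\{0,\ldots,2^k-1\}$.\\
\underline{Output:} $1$ if $x\ge y$, and $0$ otherwise.
\end{definition}

\begin{definition}[$F_{q,m}$, a parity of millionaires problems]
\mbox{}\\
\underline{Input:} Party $1$ has a bit $x_0$ and $m$-bit numbers $x_1,\ldots,x_q$. Party $2$ has a bit $y_0$ and $m$-bit numbers $y_1,\ldots,y_q$.\\
\underline{Output:} $x_0\oplus y_0\oplus\MP_m(x_1,y_1)\oplus\cdots\oplus\MP_m(x_q,y_q)$.
\end{definition}

\subsection{Tightness of the Characterization}

The first inequality of Thm.~\ref{thm:main} is tight, up to the constant, for the inner product modulo $2$ on $k$ bits. Its monochromatic rectangles have area at most $2^k$~\cite{KN97}, so Observation~\ref{obs:median} gives $\Mil\ge k/2$, while trivially $\alpha^*\le2^k$. For the second inequality we use $F_{q,m}$.

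\begin{prop}[The losses from separate comparisons can multiply]\label{prop:xor}
For all $q,m\ge1$, we have $\alpha(F_{q,m})\ge\frac12(m/5)^q$.
\end{prop}
\begin{proof}
Let $N=2^{qm+1}$, let $W$ be the $N\times N$ sign matrix of $F_{q,m}$, and let $\|\cdot\|$ denote the trace norm. Each value fills half of every line. For a protocol $P$, the matrix $W$ is a signed sum of the indicator matrices of the tiles $A\times B$. By~(\ref{eq:par}),
\[
\|W\|\le\sum_{A\times B}\sqrt{|A||B|}\le\frac12\sum_{A\times B}\bigl(|A|+|B|\bigr)=N\bigl(\PAR_1(P)+\PAR_2(P)\bigr).
\]
Hence $\|W\|\le2N\alpha(F_{q,m})$.

Let $K=2^m$, and let $H$ be the $K\times K$ matrix with entries $1$ for $x\ge y$ and $-1$ for $x<y$. Then $H=I+Z+\cdots+Z^{K-1}$, where $Ze_y=e_{y+1}$ for $y<K-1$ and $Ze_{K-1}=-e_0$. The matrix $Z$ is orthogonal, with eigenvalues $\omega_j=e^{\pi i(2j+1)/K}$ for $0\le j<K$. So $H$ is normal, with eigenvalues $2/(1-\omega_j)$, and
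\[
\|H\|=\sum_{j=0}^{K-1}\frac{2}{|1-\omega_j|}\ge\sum_{j=0}^{K-1}\frac{2K}{\pi(2j+1)}\ge\frac{K\ln K}{\pi}\ge\frac{Km}{5}.
\]
Up to sign, $W$ is the tensor product of $q$ copies of $H$ and a $2\times2$ matrix of trace norm $2$. Thus $\|W\|\ge N(m/5)^q$.
\end{proof}

We have $\Mil(F_{q,m})\le q+2$ and $n(F_{q,m})\le qm+1$. For $m\ge\max\{q,25\}$, it follows that $\log\alpha^*=\Theta(\Mil\cdot\log(n+2))$. For $m=2^q$, we get $\log\alpha^*=\Omega(q^2)$, although $\Mil+\log n=O(q)$. So the quadratic gap between the two sides of Thm.~\ref{thm:main} does occur.

\subsection{The Optimal PAR of the Millionaires Problem}

For $a,b>0$, let $\gamma(a,b)$ be the unique positive number $\gamma$ with
\[
2^{-a/\gamma}+2^{-b/\gamma}=1,
\qquad\text{and put}\qquad
\kappa=\int_0^1\gamma(t,1-t)\,dt.
\]
The function $\gamma$ is continuous and homogeneous of degree $1$. By the inequality of arithmetic and geometric means, $\gamma(t,1-t)\le\frac12$, with equality only at $t=\frac12$. Hence $0<\kappa<\frac12$. Numerically, $\kappa\approx0.42$.

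The protocol below is a search tree for two answers of unequal cost, as in Varn coding~\cite{Varn}. The lower bound uses the biased form, due to Tuza~\cite{Tuza}, of Hansel's covering argument~\cite{Han}.

\begin{thm}[The optimal average-case subjective PAR]\label{thm:kappa}
Under the uniform distribution, $\alpha(\MP_k)=(\kappa+o(1))k$ as $k\to\infty$.
\end{thm}
\begin{proof}
Let $N=2^k$. Fix a power of two $M$ with $4\le M\le N$. For $0\le j<M$, let the \emph{block} $I_j$ consist of the integers in $[jN/M,(j+1)N/M)$. In row $i$, the values $1$ and $0$ have frequencies $(i+1)/N$ and $(N-1-i)/N$. In column $i$, they have frequencies $(N-i)/N$ and $i/N$.

\emph{Upper bound.} The parties announce their blocks and stop if these differ. Suppose that both values lie in $I_j$. Put $a=(j+1)/M$, $b=(M-j)/M$, and $\gamma=\gamma(a,b)$. Start with the real interval $[jN/M,(j+1)N/M)$. While the current interval has length greater than $1$, split it into half-open upper and lower parts of relative lengths $2^{-a/\gamma}$ and $2^{-b/\gamma}$. Both parties announce their parts. They stop if the parts differ and otherwise continue in the common part. If the length falls to $1$ or less, the two values are equal.

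Consider the row or column of a value $i\in I_j$. The nested intervals that contain $i$ depend only on $i$. Suppose that $i$ lies in the upper part at $h$ steps and in the lower part at $h'$ steps. Each step adds at most one tile that meets the line. At an upper step, the owner of $i$ wins on that tile, and the corresponding value has frequency at most $a$ in the line. At a lower step, the frequency is at most $b$.

The final interval has length $(N/M)2^{-(ah+bh')/\gamma}$, and the preceding one, if any, has length greater than $1$. Hence $ah+bh'\le\gamma k+1$. At most $M$ further tiles meet the line, one for each other block and one for a tie. By~(\ref{eq:par}),
\begin{equation}\label{eq:upper}
\alpha(\MP_k)\le M+1+\frac kM\sum_{j=0}^{M-1}\gamma\Bigl(\frac{j+1}M,\frac{M-j}M\Bigr).
\end{equation}

\emph{Lower bound.} Let $P$ be any protocol, and let $1\le j\le M-2$. Now put $a=j/M$, $b=(M-1-j)/M$, and $\gamma=\gamma(a,b)$. For $i\in I_j$, let $S_i$ be the set of $1$-tiles that meet row $i$, and let $T_i$ be the set of $1$-tiles that meet column $i+1$. These sets are disjoint, because $\MP_k(i,i+1)=0$. For $i<i'$, the tile that contains $(i',i+1)$ lies in $S_{i'}\cap T_i$.

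Paint each tile independently, red with probability $2^{-a/\gamma}$ and blue otherwise. Let $E_i$ be the event that all of $S_i$ is red and all of $T_i$ is blue. These events are pairwise disjoint, so
\[
\sum_{i\in I_j}2^{-(a|S_i|+b|T_i|)/\gamma}\le1.
\]
By convexity, the mean of $a|S_i|+b|T_i|$ over $I_j$ is at least $\gamma\cdot(k-\log M)$. The value $1$ has frequency at least $a$ in row $i$ and at least $b$ in column $i+1$. The corresponding terms of $\PAR_1(P)+\PAR_2(P)$ therefore add up to at least $\gamma\cdot(k-\log M)/M$.

The $0$-tiles contribute at least this amount too. For them, let $S_i$ and $T_i$ be the sets of $0$-tiles that meet column $i$ and row $i$, respectively. The value $0$ has frequencies at least $a$ and $b$ in these lines. The sets are disjoint because $\MP_k(i,i)=1$, and for $i<i'$ the tile that contains $(i,i')$ lies in $S_{i'}\cap T_i$. So the same argument applies.

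No term of $\PAR_1(P)+\PAR_2(P)$ has been used twice. Summing over $j$ and dividing by two gives
\begin{equation}\label{eq:lower}
\alpha(\MP_k)\ge\frac{k-\log M}{M}\sum_{j=1}^{M-2}\gamma\Bigl(\frac jM,\frac{M-1-j}M\Bigr).
\end{equation}
Divide~(\ref{eq:upper}) and~(\ref{eq:lower}) by $k$, and let $k\to\infty$ with $M$ fixed. By homogeneity, the two limits are Riemann sums for the bounded continuous function $\gamma(t,1-t)$, up to errors $O(1/M)$. Both tend to $\kappa$ as $M\to\infty$.
\end{proof}

Table~\ref{tab:mp} compares this result with the earlier bound.

\begin{table}[htp]
\begin{center}
\begin{tabular}{|c|c|}
\hline
 & Average-Case Subj.\ PAR\\ \hline
Bisection~\cite{FJS} & $\frac k2+1$\\ \hline
Uneven splitting & $(\kappa+o(1))k$\\ \hline
Every protocol & $\ge(\kappa-o(1))k$\\ \hline
\end{tabular}
\end{center}
\caption{PARs for $\MP_k$ under the uniform distribution ($\kappa\approx0.42$)}\label{tab:mp}
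\end{table}

\section{Discussion and Future Directions}\label{sec:discussion}

\subsection{The Scope of the Characterization}

Two hypotheses of Thm.~\ref{thm:main} cannot be dropped. Remark~\ref{rem:pad} shows that $\alpha^*$ cannot be replaced by $\alpha$; for $\alpha$, we have only Thm.~\ref{thm:most}. Nor does the theorem extend to arbitrary output sets. The two-bidder Vickrey auction has a perfectly private protocol, the English auction (see~\cite{FJS}), and so its hereditary PAR is $1$. Yet it has more than $2^k$ outcomes and therefore needs more than $k$ comparisons.

\subsection{Open Questions}

\begin{itemize}
\item Suppose that $f$ has a monochromatic tiling, not necessarily induced by a protocol, in which every line meets at most $d$ tiles. Is $\Mil(f)\le\mathrm{polylog}\,d$? Lemma~\ref{lem:search} relies on the protocol tree for its two orders.

\item Is $\alpha^*(f)=\Omega(D(f))$ for every Boolean $f$? The millionaires problem shows that no larger general bound is possible.

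\item Our characterization identifies the families with quasi-polynomial hereditary PAR. Is there an equally simple description of those with polynomial hereditary PAR?

\item For functions with many outputs, can every approximately private computation be assembled from perfectly private steps and a small number of comparisons?
\end{itemize}

\end{document}
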